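\documentclass[twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\theoremstyle{definition}
\newtheorem{definition}{\sc Definition}
\newtheorem{rem}{\sc Remark}
\newenvironment{remark}{\begin{rem}}{\hspace*{\fill}$\Diamond$\end{rem}}

\newcommand{\m}{\mathbf{m}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Nat}{\mathcal{N}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\Z}{\mathbb{Z}}

\title{Probability of the Shapes of the\\ Two-Part MDL Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The length of the optimal two-part MDL code for a data sample of $d$
words, as a function of the number of bits allowed for the model, can
have essentially every nonincreasing shape. We determine how probable
each shape is. Up to logarithmic terms and the complexity of the shape:
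(i) if the function falls by more than $d-1$ bits per model bit at
model complexity $s$, then the sample solves the halting problem for
programs of length $s$;
(ii) the universal probability of a shape is $2^{-s}$, where $s$ is the
last point at which it falls that fast;
(iii) a randomized algorithm can therefore produce a shape if and only
if it never falls that fast; and
(iv) for long enough words, every such shape, shifted vertically, is
produced in polynomial time by drawing positive examples from an
explicit random language.
For one word only the flat shape is probable. For two words every
shape with slopes between $-1$ and $0$ is.

{\em Index Terms}---minimum description length, model selection,
structure functions, universal probability, nonstochastic data,
Kolmogorov complexity, positive examples
\end{abstract}

\section{Introduction}

A user of the minimum description length (MDL) principle who allows
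larger and larger models sees the total code length go down, sometimes
steadily and sometimes after a long plateau. Theory says that every
pattern of descent belongs to some data. We ask which patterns
belong to data that a random process can deliver. A guessing game
suggests the answer.

Alice draws a card from a deck of portraits, and gives Bob a clue of
one bit, say whether the person wears a hat. If the clue halves the
deck, then it costs one bit and saves one bit, and nothing is gained.
Now let Alice draw $d$ cards, and suppose that either all of them or
none of them show a hat. The same clue saves a bit on every card, so
the net gain is $d-1$ bits.

Can one bit of a cleverly coded clue gain more? Suppose that the last
bit of a long clue is claimed to reduce the candidates a thousandfold.
Before hearing that bit, Bob can work out both possible endings,
discard an ending that leaves too many candidates, and pool the
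candidates of the others. He is then within a factor two of the final
number, so the last bit was worth only a halving after all.
This argument has one gap. If clues are computer programs, then one of
the endings may compute forever, and Bob does not know how long to wait
for it. We show that this is the only way to beat the rate $d-1$, we
compute how improbable it is, and we show that data from random
processes obey no other restriction.

\subsection{One Datum Versus Several}

For a single string the situation is well understood. There exist
nonstochastic strings, which have no simple model of good fit
\cite{Sh83}, and the MDL function can assume all nonincreasing shapes
\cite{Vy87,VV04}. But the universal probability of the strings that
need $s$ bits of model is only about $2^{-s}$ \cite{Vy87,VS17}.
Theorem~19 of \cite{VS17} estimates the number of strings of a given
shape in terms of the complexity of the minimal sufficient statistic.
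Vovk \cite{Vo26a,Vo26b} has recently given sharp estimates of the
universal probability of nonstochastic objects without reference to
their length; in \cite{Vo26b} he asks how common the different shapes
are for a single object, and treats the mostly flat ones. In short, a
random process produces only flat MDL functions.

Adriaans and Vit\'anyi \cite{AV09} extended the MDL function to samples
of $d$ words, a model being a set of words that includes the sample.
They state, without proof, that again all shapes occur, and conclude
that nonstochastic samples are common. They do not attach a probability
to this. Milovanov \cite{Mi16}, in a closely related setting, noticed
that the case of several words is really different: two words with much
mutual information have no simple good model, and such pairs are easy
to generate. For the neighboring problem of common information,
Razenshteyn \cite{Ra11} used random graphs to obtain a stochastic pair
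with one extremal profile. Vereshchagin and Vit\'anyi \cite{VV10}
realize all shapes in general restricted model classes, with an error
of order $\sqrt{N\log N}$ for data of $N$ bits, by a construction that
is not effective. As far as we know, it has not been asked which shapes
can be generated for $d\ge2$, or with what probability.

\subsection{Results}

Section~\ref{sect.dm} fixes the notation and defines the
{\em threshold} of a shape: the point from which it falls by at most
$d-1$ per step.
Theorem~\ref{theo.limit} shows that samples whose threshold exceeds
$s$ have universal probability at most $2^{-s}$, and that each of them
solves the halting problem for programs of length $s$.
Theorem~\ref{theo.realize} is the converse: every shape with threshold
$s$ is attained with universal probability about $2^{-s}$. It holds for
all $d$ and all word lengths $n$, with error $O(\log dn)$ plus the
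complexity of the shape. In particular it supplies a proof, with that
error, of the statement in \cite{AV09} that all shapes occur.
The two theorems combine into the main result,
Theorem~\ref{theo.main}. It shows that for $d\ge2$ the probability of
a shape is no longer governed by the minimal sufficient statistic:
descents at rate at most $d-1$ are free, however late they come.

The construction of Theorem~\ref{theo.realize} uses exhaustive search.
In Section~\ref{sect.examples} we give an explicit one.
Theorem~\ref{theo.fast} shows that, when the words are long enough,
every admissible sequence of plateaus and descents is displayed by $d$
independent positive examples of a random language, generated in
polynomial time.

\section{Data and Model}\label{sect.dm}

Let $\Nat=\{0,1,\ldots\}$, and let logarithms be binary. We write $K$
for prefix Kolmogorov complexity; see \cite{LV08}. The complexity of a
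finite set is the length of a shortest program that prints the set and
halts. There are at most $2^a$ halting programs of length at most $a$.

Throughout, $n\ge2$, $1\le d\le2^n$, and $N=dn$. Note that $d+1\le N$.
The constants in $O(\cdot)$ depend only on the reference machine.

\begin{definition}
A {\em data sample} is a set $D\subseteq\{0,1\}^n$ with $|D|=d$. A
{\em model} for $D$ is a set $M$ with $D\subseteq M\subseteq\{0,1\}^n$.
Its two-part code length is
\[
\Lambda(M)=K(M)+\log\binom{|M|}{d}.
\]
The {\em MDL function} of $D$ is
\[
\lambda_D(\alpha)=\min\{\Lambda(M):M\supseteq D,\ K(M)\le\alpha\}
\]
for $\alpha\in\Nat$, with $\min\varnothing=\infty$. A model attaining
the minimum is a {\em witness} of $\lambda_D(\alpha)$.
\end{definition}

This is the definition of \cite{AV09}, except that there the model also
records $d$. The difference is $O(\log N)$ bits of complexity and does
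not affect our statements.

\subsection{Shapes}

\begin{definition}
Let $\epsilon\in\Nat$. Two nonincreasing functions $f,g$ on $\Nat$ are
{\em $\epsilon$-close} if for all $\alpha\in\Nat$
\[
f(\alpha+\epsilon)\le g(\alpha)+\epsilon,\qquad
g(\alpha+\epsilon)\le f(\alpha)+\epsilon.
\]
\end{definition}

Closeness persists when $\epsilon$ grows, and the errors add along a
chain of close functions.

\begin{definition}
Put $k_{\max}=\lfloor\log\binom{2^n}{d}\rfloor\le N$. A {\em shape} is
a nonincreasing function $\lambda:\Nat\to\{0,\ldots,k_{\max}\}$ whose
least value $k$ satisfies $\lambda(k)=k$. Its complexity $K(\lambda)$
is that of the table $\lambda(0),\ldots,\lambda(k)$. By
$\DD_\epsilon(\lambda)$ we denote the set of samples $D$ such that
$\lambda_D$ is $\epsilon$-close to $\lambda$.
\end{definition}

\begin{lemma}\label{lem.shape}
Every $\lambda_D$ is $O(\log N)$-close to a shape.
\end{lemma}

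\begin{proof}
The sets $\{0,1\}^n$ and $D$ are models for $D$, and a two-part code
together with $d$ describes $D$. So for some positive
$\epsilon=O(\log N)$ and all $\alpha$,
\begin{gather*}
\lambda_D(\epsilon)\le k_{\max}+\epsilon,\qquad
\lambda_D(K(D)+\epsilon)\le K(D)+\epsilon,\\
\lambda_D(\alpha)\ge K(D)-\epsilon .
\end{gather*}
Hence $k=\min\{K(D),k_{\max}\}$ is at least $K(D)-2\epsilon$. Let
$\lambda(\alpha)=k$ for $\alpha\ge k$. For $\alpha<k$ let
$\lambda(\alpha)$ be $\lfloor\lambda_D(\alpha)\rfloor$, truncated to
the interval $[k,k_{\max}]$. By the displayed inequalities this shape
is $3\epsilon$-close to $\lambda_D$.
\end{proof}

\begin{definition}
The {\em threshold} $s(\lambda)$ of a shape is the least $s\in\Nat$
such that
\[
\lambda(\alpha)-\lambda(\alpha+1)\le d-1
\quad\text{for all }\alpha\ge s.
\]
The shape is {\em gentle} if $s(\lambda)=0$. We write
$s_\epsilon(\lambda)$ for the least threshold of a shape that is
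$\epsilon$-close to $\lambda$.
\end{definition}

Clearly $s(\lambda)\le k$. The quantity $s_\epsilon(\lambda)$ ignores
steep drops that are too small to be seen at precision $\epsilon$.

\subsection{Universal Probability}

Let $\m$ be the universal semimeasure \cite{LV08}, and for a set $\EE$
of samples put $\m(\EE)=\sum_{D\in\EE}\m(D)$. The total mass of $\m$ is
at most $1$, and $\m$ can be computably approximated from below. If $P$
is a probability distribution with finite support and rational values,
then
\begin{equation}\label{eq.dom}
\m(D)\ge 2^{-K(P)-O(1)}P(D).
\end{equation}
The same holds for the output distribution of a randomized algorithm,
with $K(P)$ replaced by the complexity of the algorithm and its inputs.
Thus an event of small universal probability is improbable for every
randomized algorithm with a short description, whatever its running
time.

\section{How Fast Can the MDL Code Shrink?}

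We turn Bob's argument into a proof. Cutting an enumeration into blocks
is a standard device in algorithmic statistics \cite{GTV01,VV04}. Here
the union of a block of models is again a model, and each doubling of
its size is paid for $d$ times. Let $H_s$ be the list of all halting
programs of length at most $s$.

\begin{theorem}\label{theo.limit}
For every $0\le s\le N$ there is a set $\EE_s$ of samples such that

(i) $\m(\EE_s)\le2^{-s}$;

(ii) $K(H_s\mid D)=O(\log N)$ for every $D\in\EE_s$; and

(iii) for every $D\notin\EE_s$, the function $\lambda_D$ is
$O(\log N)$-close to a shape with threshold at most $s$.
\end{theorem}

\begin{proof}
Every witness has complexity at most $\Lambda(\{0,1\}^n)\le c_0N$, for
an integer constant $c_0$. Consider the triples $(a,r,h)$ of natural
numbers with $s+r\le a\le c_0N$ and $h\le n$. There are at most
$J=(c_0N+1)^2(n+1)$ of them. For each triple run the following process,
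starting with an empty current block.

{\bf Algorithm Blocks $(a,r,h)$}

{\bf Step 1.} Dovetail all programs, and approximate $\m$ from below.
When a program of length at most $a$ halts and prints a set
$M\subseteq\{0,1\}^n$ with $|M|\le2^h$, put $M$ in the current block.
Assign to this block all samples $D\subseteq M$ that have not been
assigned before.

{\bf Step 2.} Close the current block, and open an empty one, as soon
as (a) it has received $2^r$ sets; or (b) the approximated $\m$-mass of
the samples assigned to it exceeds $2^{-s}/J$; or (c) some program of
length at most $s$ halts.

The number of closed blocks is at most
\[
2^{a-r}+J2^s+2^s\le(J+2)2^{a-r}.
\]
A closed block is determined by $n,d,s,a,r,h$ and its ordinal number.
So the union $M'$ of its sets satisfies
\begin{equation}\label{eq.union}
K(M')\le a-r+O(\log N),\qquad |M'|\le2^{h+r}.
\end{equation}
The last block is never closed. Let $\EE_s$ consist of the samples
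assigned to the last block of some triple.

Rule (b) gives Item (i). For Item (ii), given $D$ and the parameters,
run the process until $D$ is assigned. By rule (c) no program of length
at most $s$ halts later, so at that moment we know $H_s$.

For Item (iii), let $D\notin\EE_s$. We claim that for some
$\epsilon_1=O(\log N)$ and all $s\le i\le j$,
\begin{equation}\label{eq.limit}
\lambda_D(i+\epsilon_1)\le\lambda_D(j)+(d-1)(j-i)+\epsilon_1 .
\end{equation}
We may assume that $\lambda_D(j)$ is finite. Let $M$ be a witness,
$a=K(M)\le j$, and $m=|M|$. If $a\le i+3$, then $M$ itself proves
\eqref{eq.limit}. Otherwise take $r=a-i-3$ and $h=\lceil\log m\rceil$.
For this triple $D$ is assigned to a block, and that block is closed.
By \eqref{eq.union} its union is a model $M'$ for $D$ with
$K(M')\le i+O(\log N)$ and $|M'|\le m2^{a-i}/4$. Therefore
\[
\binom{|M'|}{d}\le\Bigl(\frac{e|M'|}{d}\Bigr)^{d}
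\le2^{d(a-i)}\Bigl(\frac md\Bigr)^{d}\le2^{d(a-i)}\binom md .
\]
So $\Lambda(M')\le\Lambda(M)+(d-1)(a-i)+O(\log N)$, which proves
\eqref{eq.limit}.

By Lemma~\ref{lem.shape} there is a shape $\lambda$ that is
$\epsilon_2$-close to $\lambda_D$, with $\epsilon_2=O(\log N)$.
Applying \eqref{eq.limit} to $i+\epsilon_2$ and $j+\epsilon_2$, we see
that $\lambda$ satisfies \eqref{eq.limit} with
$\epsilon_3=\epsilon_1+2\epsilon_2$ in place of $\epsilon_1$. Put
$\lambda'(i)=\lambda(i)$ for $i<s$, and
\begin{equation}\label{eq.smooth}
\lambda'(i)=\min_{t\in\Nat}\{\lambda(i+t)+(d-1)t\}\quad(i\ge s).
\end{equation}
This function is nonincreasing and lies between $\min\lambda$ and
$\lambda$, so it is a shape. It has
$\lambda'(i)\le\lambda'(i+1)+d-1$ for $i\ge s$. Finally
$\lambda(i+\epsilon_3)\le\lambda'(i)+\epsilon_3$ for all $i$, so it is
$\epsilon_3$-close to $\lambda$.
\end{proof}

\section{Only the Last Steep Drop Matters}

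\begin{theorem}\label{theo.realize}
For every shape $\lambda$ there is an
$\epsilon=K(\lambda)+O(\log N)$ such that
\[
\m(\DD_\epsilon(\lambda))\ge2^{-s(\lambda)-\epsilon}.
\]
Moreover, there is a randomized algorithm that, given $n,d$ and a
gentle shape $\lambda$, always halts, and outputs a member of
$\DD_\epsilon(\lambda)$ with probability at least $1-1/N$.
\end{theorem}

Beyond the threshold we use a binary tree of nested models, and select
the sample by coin flips. The point is to show that no set whatsoever
captures many more leaves than a tree model of its size. Below the
threshold we diagonalize against all programs.

Fix $\lambda$, with least value $k$ and threshold $s$. For
$0\le i\le k$ let $m_i$ be the largest $m\ge d$ with
$\binom md\le2^{\lambda(i)-i}$. Then
$2^n\ge m_0\ge\cdots\ge m_k=d$. Since
$\binom{m+1}{d}\le(d+1)\binom md$ for $m\ge d$, and $\lambda$ is
nonincreasing,
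\begin{equation}\label{eq.P1}
\binom{m_i}{d}\le(d+1)2^{t-i}\binom{m_t}{d}\quad(0\le t\le i\le k).
\end{equation}
If $s\le i\le t\le k$ and $m_i>m_t$, then the definition of $s$ gives
\[
\Bigl(\frac{m_i}{m_t+1}\Bigr)^{d}
\le\binom{m_i}{d}\Big/\binom{m_t+1}{d}\le2^{d(t-i)} .
\]
Consequently
\begin{equation}\label{eq.P2}
m_i\le2^{t-i+1}m_t\quad(s\le i\le t\le k).
\end{equation}

\subsection{A Tree of Models}

\begin{lemma}\label{lem.tree}
There are sets $T_v$, indexed by the binary strings $v$ of length at
most $k-s$, with the following properties. The root set is
$\{1,\ldots,m_s\}$, the sets $T_{v0},T_{v1}$ are subsets of $T_v$, and
$|T_v|=m_{s+|v|}$. For every $s\le i\le k$ and every set $B$ with
$|B|\le m_i$, the fraction of leaves $v$ with $T_v\subseteq B$ is at
most $N^72^{s-i}$.
\end{lemma}

\begin{proof}
It suffices to treat subsets $B$ of the root set with $|B|=m_i$. For
such a pair $(i,B)$ and $s\le t\le k$ put
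\[
\Phi_t=w_t\sum_{|v|=t-s}\binom{|B\cap T_v|}{d},\qquad
w_t=2^{s-t}\Big/\binom{m_t}{d}.
\]
Then $\Phi_k$ is the fraction to be bounded, and
$\Phi_s\le(d+1)2^{s-i}$ by \eqref{eq.P1}.

We build the tree level by level. Suppose the sets of size index $t-1$
are fixed. Choose each of their children independently and uniformly
among the $m_t$-element subsets of its parent. A given $d$-element
subset of the parent lies in the child with probability
$\binom{m_t}{d}/\binom{m_{t-1}}{d}$. Hence $\E\Phi_t=\Phi_{t-1}$.

With $b=\min\{m_i,m_t\}$ we have
\[
w_t\,\frac{d^2}{b}\binom bd\le\gamma_i,\quad\text{where}\quad
\gamma_i=\frac{d^2(d+1)2^{s-i}}{m_i}.
\]
For $t\le i$ this follows from $b=m_i$ and \eqref{eq.P1}. For $t>i$ it
follows from $b=m_t$ and \eqref{eq.P2}. Put $\theta=1/(N\gamma_i)$.
Apply Lemma~\ref{lem.moment} of the Appendix to every child, with
parameter $\theta w_t$. By independence,
\[
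\E\exp(\theta\Phi_t)\le\exp\bigl(\theta e^{1/N}\Phi_{t-1}\bigr).
\]
By Markov's inequality, the estimate
\begin{equation}\label{eq.step}
\Phi_t\le e^{1/N}\Phi_{t-1}+2N^2\gamma_im_i
\end{equation}
fails with probability at most $e^{-2Nm_i}$. For each $i$ there are at
most $2^{nm_i}\le e^{Nm_i}$ sets $B$. So \eqref{eq.step} fails for some
pair $(i,B)$ with probability at most $(N+1)e^{-N}<1$. Fix a choice of
the children for which it holds for all pairs.

There are $k-s\le N$ levels. Iterating \eqref{eq.step}, and using
$d\le N/2$, we obtain
\[
\Phi_k\le e(d+1)(1+2N^3d^2)2^{s-i}\le N^72^{s-i}.\qedhere
\]
\end{proof}

The leaves have $m_k=d$ elements each. From now on we use the first
tree with these properties, which can be found from $n,d,\lambda$ by
exhaustive search.

\subsection{Placing the Tree}

We maintain a chain of nested sets and replace them when they are used
up, as in the construction of \cite{VV10}; see also \cite{VS17}. In our
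model class a random submodel has, on average, exactly the same
fraction of bad samples as its parent. The tolerances can therefore
grow additively along the chain, and this keeps the error logarithmic.

\begin{proof}[Proof of Theorem~\ref{theo.realize}]
Let $\epsilon_0=\lceil10\log N\rceil$. An {\em obstacle of rank $i$},
where $0\le i\le k$, is a pair $(i,p)$ such that $p$ is a program of
length at most $i-\epsilon_0$ that prints a set $B\subseteq\{0,1\}^n$
with $|B|\le m_i$ and halts. It {\em kills} the samples included in
$B$. There are at most $2^iN^{-10}$ obstacles of rank $i$.

{\em Survivors have no short codes.} Suppose no obstacle kills $D$. Let
$M$ be a model for $D$ with $K(M)\le\alpha$, and put
$i=K(M)+\epsilon_0$. If $i\le k$, then $|M|>m_i$, so
$\Lambda(M)>\lambda(i)-\epsilon_0$. If $i>k$, then
$\Lambda(M)\ge K(M)>k-\epsilon_0=\lambda(i)-\epsilon_0$. Therefore
\begin{equation}\label{eq.survive}
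\lambda(\alpha+\epsilon_0)\le\lambda_D(\alpha)+\epsilon_0
\quad\text{for all }\alpha.
\end{equation}

{\em Configurations.} A configuration is a chain
\[
\{0,1\}^n=M_{-1}\supseteq M_0\supseteq\cdots\supseteq M_s
\]
with $|M_j|=m_j$ for $j\ge0$, together with a bijection $\pi$ from the
root set of the tree to $M_s$. For $-1\le j\le s$ let $P_j$ be the
uniform distribution on the samples included in $M_j$. Let $P_{s+1}$ be
the distribution of $\pi(T_v)$ for a uniformly random leaf $v$.

In every configuration, an obstacle of rank $i$ kills $P_j$-mass at
most $N^72^{j-i}$ for $0\le j\le s$, and $P_{s+1}$-mass at most
$N^72^{s-i}$. These bounds follow from \eqref{eq.P1} and
Lemma~\ref{lem.tree} when $i\ge j$ and $i\ge s$, respectively, and are
trivial otherwise. Summed over all obstacles, they come to at most
\begin{equation}\label{eq.budget}
2^j/N\quad\text{and}\quad2^s/N,
\end{equation}
since $(k+1)N^{-3}\le1/N$. An obstacle of rank $i$ kills $P_{-1}$-mass
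at most $2^{-i}$, so all obstacles together kill $P_{-1}$-mass at most
$1/4$.

Enumerate the obstacles. The {\em loss} of level $j$ is the $P_j$-mass
of the samples killed so far. To {\em renew from level $j\ge0$} means to
choose $M_j,\ldots,M_s,\pi$ anew, in this order (only $\pi$ if
$j=s+1$), each time taking the first choice whose loss does not exceed
that of the preceding level. Such a choice exists, because the average
of $P_{j'}$ over all choices at level $j'$ is $P_{j'-1}$. Put
\[
\eta=\frac1{4(N+2)},\qquad\tau_j=\frac14+(j+1)\eta .
\]
Then $\tau_{-1}=1/4$ and $\tau_{s+1}\le1/2$.

{\bf Algorithm Renew $(n,d,\lambda)$}

{\bf Step 1.} Renew from level $0$.

{\bf Step 2.} After each new obstacle, look for the least level $j$
whose loss exceeds $\tau_j$. If there is one, we say that level $j$
{\em fails}, and we renew from level $j$.

Level $-1$ never fails. A level $j$ that has just been chosen has loss
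at most $\tau_{j-1}$. So between its latest choice and a failure of
level $j$, its loss grows by more than $\eta$. By \eqref{eq.budget},
level $j$ fails at most $2^j/(N\eta)\le8\cdot2^j$ times. It is chosen
anew only when a level $j'\le j$ fails, and hence it is chosen fewer
than $2^{j+4}$ times in all.

{\em The final configuration.} Each of its components is determined by
$n,d,\lambda$, its level, and the ordinal number of its choice. So for
some $\epsilon_1=K(\lambda)+O(\log N)$,
\begin{gather*}
K(M_j)\le j+\epsilon_1,\qquad K(\pi(T_v))\le s+|v|+\epsilon_1,\\
K(P_{s+1})\le s+\epsilon_1 .
\end{gather*}
Let $D=\pi(T_v)$ for a leaf $v$. For every $0\le i\le k$, the chain or
the path to $v$ supplies a model for $D$ of size $m_i$ and complexity
at most $i+\epsilon_1$. Hence
$\lambda_D(i+\epsilon_1)\le\lambda(i)+\epsilon_1$ for $i\le k$, and by
monotonicity for all $i$. If $D$ is not killed, then
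\eqref{eq.survive} holds too, so $D\in\DD_\epsilon(\lambda)$ for
$\epsilon\ge\max\{\epsilon_0,\epsilon_1\}$. The samples that are not
killed have $P_{s+1}$-mass at least $1/2$. The first assertion follows
by \eqref{eq.dom}.

{\em Gentle shapes.} If $s=0$, then by \eqref{eq.budget} all obstacles
together kill $P_1$-mass at most $1/N$, in every configuration. So no
enumeration is needed. The algorithm takes the first configuration,
flips $k$ coins to select a leaf $v$, and outputs $\pi(T_v)$. The
complexity bounds above hold for this configuration as well.
\end{proof}

\subsection{The Probability of a Shape}

\begin{theorem}\label{theo.main}
There is a constant $c$ with the following property. Let $\lambda$ be a
shape, $\Delta=K(\lambda)+\lceil c\log N\rceil$, and
$\Delta\le\epsilon\le N$. Then
\[
s_{\epsilon+\Delta}(\lambda)-1
\le\log\frac1{\m(\DD_\epsilon(\lambda))}
\le s_{\epsilon-\Delta}(\lambda)+\Delta .
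\]
\end{theorem}

\begin{proof}
Let $s=s_{\epsilon+\Delta}(\lambda)-1$. The left inequality is trivial
if $s<0$. Otherwise $\DD_\epsilon(\lambda)\subseteq\EE_s$. Indeed, by
Theorem~\ref{theo.limit}(iii), a sample in
$\DD_\epsilon(\lambda)\setminus\EE_s$ would yield a shape of threshold
at most $s$ that is $(\epsilon+\Delta)$-close to $\lambda$. Now use
Theorem~\ref{theo.limit}(i).

For the right inequality, let $\lambda'$ be the first shape of least
threshold among those $(\epsilon-\Delta)$-close to $\lambda$. It is
found by a finite search from $n,d,\lambda$ and $\epsilon-\Delta$, so
$K(\lambda')\le K(\lambda)+O(\log N)$. For large enough $c$,
Theorem~\ref{theo.realize} gives
$\m(\DD_\Delta(\lambda'))\ge2^{-s(\lambda')-\Delta}$. Finally
$\DD_\Delta(\lambda')\subseteq\DD_\epsilon(\lambda)$.
\end{proof}

\begin{remark}[Shapes That Can Be Generated]
By \eqref{eq.dom}, a randomized algorithm of complexity $\kappa$
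outputs a member of $\DD_\epsilon(\lambda)$ with probability at most
$2^{\kappa-s_{\epsilon+\Delta}(\lambda)+O(1)}$. A shape of threshold
$s$ is $s$-close to a gentle one, namely its translate
$\alpha\mapsto\lambda(\alpha+s)$. Together with
Theorem~\ref{theo.realize} this shows that, to logarithmic precision,
the simple shapes that simple algorithms generate with probability
$N^{-O(1)}$ are exactly the gentle ones.
\end{remark}

\begin{remark}[Minimal Sufficient Statistic]
For $d=1$ the threshold is the point where $\lambda$ reaches its least
value, that is, the complexity of the minimal sufficient statistic.
This agrees with the known count for strings \cite{VS17}. For $d\ge2$
the two quantities separate. Let $n\ge8$ be a multiple of $4$. Let
$\lambda$ start at $2n-2$, have slope $-2$ on $[n/4,n/2]$ and slope
$-1$ on $[3n/4,n]$, and be flat elsewhere. It reaches its least value
at $n$. Take $\epsilon$ to be a large multiple of $\log n$. For samples
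of two words the universal probability of this shape is
$2^{-n/2\pm O(\log n)}$. For samples of three words it is $n^{-O(1)}$.
\end{remark}

\begin{remark}[Large Samples]
For $d\ge2$ we have $2n(d-1)\ge k_{\max}$. So \eqref{eq.smooth} with
$s=0$ turns every shape into a gentle one that is $2n$-close to it. If
$d$ is exponential in $n$, as in the automata examples of \cite{AV09},
then $2n=O(\log N)$. In this range every simple shape is common, in the
literal sense that it can be generated with high probability.
\end{remark}

\section{Generating a Shape From Positive Examples}
\label{sect.examples}

One may object that the tree of Lemma~\ref{lem.tree} takes far too long
to find. We now obtain gentle descents from an ordinary learning
problem: a target language is chosen at random from an explicit family,
and the sample consists of independent positive examples.

Since the words carry extra random bits, we prescribe the excess
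$\lambda_D(\alpha)-K(D)$ rather than $\lambda_D$ itself. In \cite{AV09}
this excess is identified, to logarithmic precision, with the best
goodness of fit available at model complexity $\alpha$.

\begin{theorem}\label{theo.fast}
There are a constant $c$ and a randomized algorithm with the following
properties. The input consists of $d\ge2$, $\ell\ge1$,
$n\ge c(\ell^3+\log^2d)$, and the table $\beta(0),\ldots,\beta(\ell)$
of a function $\beta:\Nat\to\Nat$ with $\beta(\ell)=0$ and
\[
0\le\beta(\alpha)-\beta(\alpha+1)\le d-1\quad\text{for all }\alpha.
\]
In expected time polynomial in $N$, the algorithm selects the index $z$
of a language $L_z\subseteq\{0,1\}^n$ and draws $d$ words from $L_z$,
independently and uniformly. With probability at least $1-1/N$ these
words form a sample $D$ such that $\lambda_D-K(D)$ is
$(K(\beta)+O(\log N))$-close to $\beta$.
\end{theorem}

The function $\lambda_D$ here is still defined by unrestricted
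Kolmogorov complexity. Only the source is efficient; the competing
models may take any time to compute.

\subsection{The Target Languages}

Put
\begin{gather*}
q=\lceil\log(d(\ell+1))\rceil,\qquad Q=2^q,\\
r=\lceil\ell/q\rceil+1,\qquad R=2rq.
\end{gather*}
Then $q,r\ge2$ and $Q\ge dr$, and $Q,r,R$ are all $N^{O(1)}$. The index
$z$ will consist of $r$ symbols from $\Z_Q$. The first $t$ symbols
should confine the examples to a fraction $\nu_t$ of all words, where
\[
\beta(0)+tq+d\log\nu_t=\beta(tq)\qquad(0\le t\le r).
\]
Thus $\nu_0=1$, and the two conditions on the slope of $\beta$ give
\begin{equation}\label{eq.nu}
Q^{-1}\le\nu_t/\nu_{t-1}\le Q^{-1/d}.
\end{equation}

We round these fractions. Let $\mu_0=1$ and $\mu_t=\mu_{t-1}a_t/Q$,
where $a_t$ is the least integer that makes $\mu_t\ge\nu_t$. Then
$1\le a_t\le Q$, and $a_t$ is found in polynomial time by comparing
$d$th powers. From $\mu_t\le\nu_t+\mu_{t-1}/Q$ and \eqref{eq.nu} we get
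$\mu_t\le(t+1)\nu_t$ by induction, and then
\[
\mu_t\le\nu_{t-1}(1+t/Q)\le\nu_{t-1}(1+1/d).
\]
So $F(t)=\beta(0)+tq+d\log\mu_t$ satisfies
\begin{equation}\label{eq.F}
\beta(tq)\le F(t)\le\beta((t-1)q)+q+2\quad(1\le t\le r).
\end{equation}
In particular $F(t)\ge0$ and $F(r)\le q+2$.

A {\em key} is a polynomial $u$ of degree less than $R$ over the field
with $2^{rq}$ elements. For $v\in\Z_Q^{t-1}$ with $t\le r$, pad $v$
with zeros to a field element, evaluate $u$ there, and let
$u(v)\in\Z_Q$ be the first $q$ bits of the value. For fixed $t$ and a
uniformly random key, the values $u(v)$ are uniform and $R$-wise
independent.

Read a word $x\in\{0,1\}^n$ as $r$ blocks $(u_t,w_t)$, each a key and a
symbol of $\Z_Q$, followed by arbitrary padding. The blocks take
$2r^3q^2+rq=O(\ell^3+\log^2d)$ bits, and we choose $c$ so that they
fit.

\begin{definition}
Let $v\in\Z_Q^{t-1}$ and $\sigma\in\Z_Q$. The word $x$ {\em passes the
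test $v\sigma$} if
\[
(w_t+u_t(v)+\sigma)\bmod Q<a_t .
\]
For a sequence $v$ of at most $r$ symbols, $L_v$ is the set of words
that pass the tests of all nonempty prefixes of $v$.
\end{definition}

This is a variant of a random tree code, in which every word carries
its own keys. If $v$ has $t$ symbols, then $|L_v|=\mu_t2^n$.

{\bf Algorithm Examples $(n,d,\beta)$}

{\bf Step 1.} Choose $z\in\Z_Q^r$ uniformly.

{\bf Step 2.} Draw $x_1,\ldots,x_d$ independently from $L_z$. For each
word, choose the keys and the padding uniformly, and then each $w_t$
uniformly among the $a_t$ values that pass the test $z_1\ldots z_t$.

\subsection{No Other Model Does Better}

The next lemma takes the place of Lemma~\ref{lem.tree}. Its variance
estimate adapts the moment proof of the level-one inequality for
Boolean functions; see \cite{OD14}.

\begin{lemma}\label{lem.capture}
Let $0\le j\le r$, and let $B\subseteq\{0,1\}^n$ have
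$|B|\le\nu_j2^n$. The probability that $x_1,\ldots,x_d$ all lie in $B$
is at most $3rRd^2Q^{1-j}$.
\end{lemma}

\begin{proof}
Write $\rho=\nu_j$; by \eqref{eq.nu}, $\rho\ge Q^{-r}\ge2^{-R}$. Let
$f(v)=|B\cap L_v|/|L_v|$ and $f_t=f(z_1\ldots z_t)$. The probability in
question is $\E f_r^d$.

Let $v\in\Z_Q^{t-1}$. Every word of $L_v$ lies in exactly $a_t$ of the
sets $L_{v\sigma}$. So $f(v)$ is the average of the values
$f(v\sigma)$, and $f_0,\ldots,f_r$ is a martingale. Both $f_{t-1}$ and
$f_t$ lie in $[0,g_t]$, where $g_t=\min\{1,\rho/\mu_t\}$. By Taylor's
formula,
\begin{equation}\label{eq.taylor}
\E f_t^d-\E f_{t-1}^d
\le\frac{d^2}{2}\,g_t^{d-2}\,\E(f_t-f_{t-1})^2 .
\end{equation}

To estimate the last factor, fix $t$ and $\sigma$. Let $S$ be the
Euclidean norm of the vector $(f(v\sigma)-f(v))_v$, where $v$ ranges
over $\Z_Q^{t-1}$. Choose a unit vector $(y_v)$ with
$S=\sum_vy_v(f(v\sigma)-f(v))$. For $x$ uniform in $\{0,1\}^n$, let
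$\xi_v$ be the indicator that $x$ passes the test $v\sigma$, minus its
mean $a_t/Q$. Then
$\mu_t(f(v\sigma)-f(v))=\E_x[1_B1_{L_v}\xi_v]$, and therefore
\[
\mu_tS=\E_x[1_BY],\qquad Y=\sum_vy_v1_{L_v}\xi_v .
\]
The indicators $1_{L_v}$ depend only on the first $t-1$ blocks of $x$.
The $\xi_v$ depend only on block $t$. They are $R$-wise independent,
have mean $0$ and variance at most $a_t/Q$, and lie in $[-1,1]$. Hence
\[
\E_xY^2\le\mu_{t-1}a_t/Q=\mu_t,\qquad\E_xY^R\le R^{R/2}.
\]
For the second bound, fix the first $t-1$ blocks. The $R$th moment is
the same as for fully independent $\xi_v$. Each $\xi_v$ is the
conditional mean of a uniform random sign. Since $R$ is even, Jensen's
inequality shows that replacing the $\xi_v$ by independent signs does
not decrease the moment. For signs, Khintchine's inequality bounds it
by $1\cdot3\cdots(R-1)\le R^{R/2}$.

The Cauchy--Schwarz and H\"older inequalities now give
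\[
\mu_tS\le\sqrt{\rho\mu_t},\qquad
\mu_tS\le\rho^{1-1/R}\sqrt R\le2\rho\sqrt R .
\]
Summing $S^2$ over $\sigma$ and dividing by $Q^t$,
\[
\E(f_t-f_{t-1})^2\le Q^{1-t}
\min\bigl\{\rho/\mu_t,\ 4R(\rho/\mu_t)^2\bigr\}.
\]

Insert this in \eqref{eq.taylor}, and recall that $\mu_t\ge\nu_t$. For
$t\le j$ use $g_t\le\rho/\mu_t$ and the second term of the minimum. By
the right half of \eqref{eq.nu} the increment is at most
\[
2Rd^2Q^{1-t}(\nu_j/\nu_t)^d\le2Rd^2Q^{1-j}.
\]
For $t>j$ use $g_t\le1$ and the first term. By the left half of
\eqref{eq.nu} the increment is at most
\[
d^2Q^{1-t}\nu_j/\nu_t\le d^2Q^{1-j}.
\]
Add the $r$ increments to $f_0^d\le\nu_j^d\le Q^{-j}$.
\end{proof}

\subsection{MDL Estimation}

\begin{proof}[Proof of Theorem~\ref{theo.fast}]
Put $\kappa=dn-\log d!-\beta(0)$. We will see that this is
approximately $K(D)$. Since $n\ge16rq$ and $d\le Q$, we have for all
$0\le j\le r$
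\begin{equation}\label{eq.big}
\nu_j2^n\ge2^{n-rq}\ge2Q^32^{n/2}\ge2d^2N .
\end{equation}

Let $Z$ be the number of $z'\in\Z_Q^r$ such that $L_{z'}$ contains all
of $x_1,\ldots,x_d$. Suppose $z'$ first differs from $z$ in position
$t$. The blocks of a random word of $L_z$ are independent. For $t'>t$
the tests $z_1\ldots z_{t'}$ and $z'_1\ldots z'_{t'}$ evaluate the key
at different points, so the word passes the latter with probability
$a_{t'}/Q$. It therefore lies in $L_{z'}$ with probability at most
$\mu_r/\mu_t$. By \eqref{eq.F},
\begin{align*}
\E Z&\le1+\sum_{t=1}^rQ^{r-t+1}(\mu_r/\mu_t)^d\\
&=1+Q\sum_{t=1}^r2^{F(r)-F(t)}\le5rQ^2 .
\end{align*}
The probability that the algorithm outputs a given sample $D$, with its
value of $Z$, is
\begin{equation}\label{eq.prob}
P(D)=d!\,Z\,Q^{-r}(\mu_r2^n)^{-d}=Z\,2^{-\kappa-F(r)}.
\end{equation}

For a suitable $\epsilon_0=O(\log N)$, each of the following events has
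probability at most $1/(4N)$.
\begin{itemize}
\item Two of the words coincide. This follows from \eqref{eq.big}.
\item $Z>20rQ^2N$. This is Markov's inequality.
\item The words form a sample $D$ with $P(D)<2^{-K(D)}/(4N)$. This
follows from $\sum_D2^{-K(D)}\le1$.
\item For some $0\le j\le r$, all the words lie in a set $B$ with
$|B|\le\nu_j2^n$ and $K(B)\le jq-\epsilon_0$. By
Lemma~\ref{lem.capture} the probability is at most
$3(r+1)rRd^2Q\,2^{-\epsilon_0}$.
\end{itemize}
Assume that none of them occurs. Then the words form a sample $D$, and
\eqref{eq.prob} gives
\begin{equation}\label{eq.Klow}
K(D)\ge\kappa-O(\log N).
\end{equation}

{\em Upper bound.} For some $\epsilon_1=K(\beta)+O(\log N)$ and all
$t\le r$, the model $M_t=L_{z_1\ldots z_t}$ has
$K(M_t)\le tq+\epsilon_1$. Since $\binom md\le m^d/d!$, it has
$\Lambda(M_t)\le\kappa+F(t)+\epsilon_1$. Given $\alpha$, take
$t=\min\{r,\lceil\alpha/q\rceil+1\}$. Then $tq\le\alpha+2q$ and
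$\beta((t-1)q)\le\beta(\alpha)$. By \eqref{eq.F},
\begin{equation}\label{eq.up}
\lambda_D(\alpha+2q+\epsilon_1)
\le\kappa+\beta(\alpha)+q+2+\epsilon_1 .
\end{equation}
The model $M_r$ also shows that
\begin{equation}\label{eq.Kup}
K(D)\le\kappa+K(\beta)+O(\log N).
\end{equation}

{\em Lower bound.} Let $M$ be a model for $D$ with $K(M)\le\alpha$, and
put $j=\lceil(K(M)+\epsilon_0)/q\rceil$. If $j\le r$, then
$|M|>\nu_j2^n$. By \eqref{eq.big} we have $|M|\ge d^2$, and hence
$\binom{|M|}{d}\ge|M|^d/(2\cdot d!)$. Therefore
\begin{align*}
\Lambda(M)&\ge K(M)+dn+d\log\nu_j-\log d!-1\\
&=\kappa+\beta(jq)+K(M)-jq-1\\
&\ge\kappa+\beta(\alpha+\epsilon_0+q)-\epsilon_0-q-1 .
\end{align*}
If $j>r$, then $\alpha+\epsilon_0>rq\ge\ell$, so
$\beta(\alpha+\epsilon_0+q)=0$. In this case we use
$\Lambda(M)\ge K(D)-O(\log N)$ and \eqref{eq.Klow}. In both cases
\begin{equation}\label{eq.low}
\lambda_D(\alpha)\ge\kappa+\beta(\alpha+\epsilon_0+q)-O(\log N).
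\end{equation}

Combine \eqref{eq.up} with \eqref{eq.Klow}, and \eqref{eq.low} with
\eqref{eq.Kup}. Since $q=O(\log N)$, these are the two inequalities
required for closeness.
\end{proof}

\begin{remark}[Plateaus]
Suppose a learner has found that doubling the allowed model complexity
gained nothing. Theorem~\ref{theo.fast} shows that this says nothing
about the next doubling, even if there are just two examples and they
come from a polynomial-time source. The guarantee that remains is
\eqref{eq.limit}: up to the logarithmic error, $b$ further model bits
gain at most $(d-1)b$ bits.
\end{remark}

\begin{remark}[Probability Models]
It is remarked in \cite{AV09} that computable probability mass
functions on samples are equivalent to finite set models, up to
$O(\log dn)$. This holds for $d=1$. Milovanov \cite{Mi16} gave a
counterexample to the corresponding statement for two independently
drawn words. Theorem~\ref{theo.fast} shows that the discrepancy can be
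prescribed. The distribution $P$ of \eqref{eq.prob}, conditioned on the
words being distinct, has complexity at most $K(\beta)+O(\log N)$, and
$\log1/P(D)\le K(D)+\log4N$. So for simple $\beta$ the MDL function of
$D$ with probability models is flat, while with set models it lies
higher by $\beta$.
\end{remark}

\begin{remark}[Word Length]
Theorem~\ref{theo.realize} covers the whole range of model
complexities. Theorem~\ref{theo.fast} covers descents that end at a
model complexity of order $n^{1/3}$. We do not know whether
polynomial-time sources can produce every simple gentle shape over the
whole range.
\end{remark}

\appendix[An Exponential Moment]

The following estimate is an instance of the method of bounded
size-bias couplings \cite{GG11,AB15}. We include the short proof.

\begin{lemma}\label{lem.moment}
Let $T$ be a uniformly random $m$-element subset of a finite set $S$.
Let $B$ be a finite set with $b=\min\{m,|B|\}\ge d$. Put
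\[
X=\binom{|B\cap T|}{d},\qquad\gamma=\frac{d^2}{b}\binom bd .
\]
Then $\E e^{\theta X}\le\exp(\theta e^{\theta\gamma}\,\E X)$ for all
$\theta\ge0$.
\end{lemma}

\begin{proof}
Let $A$ be a $d$-element subset of $B\cap S$. Form $T^A$ from $T$ by
adding the elements of $A\setminus T$ and deleting equally many
uniformly chosen elements of $T\setminus A$. By symmetry, $T^A$ is
uniform among the $m$-element subsets of $S$ that include $A$. Moreover
\[
|B\cap T^A|\le\min\{b,\ |B\cap T|+d\}.
\]
For integers $0\le y<b$ we have
$\binom{y+1}{d}-\binom yd\le\binom{b-1}{d-1}$. So passing from $T$ to
$T^A$ increases $X$ by at most $d\binom{b-1}{d-1}=\gamma$.

Let $\psi(\theta)=\E e^{\theta X}$. Since $X$ counts the sets $A$
included in $T$,
\[
\psi'(\theta)=\sum_A\Pr[A\subseteq T]\,
\E[e^{\theta X}\mid A\subseteq T]
\le e^{\theta\gamma}\psi(\theta)\,\E X .
\]
Divide by $\psi(\theta)$ and integrate from $0$ to $\theta$.
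\end{proof}

\end{document}
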